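# A Predictor-based Attitude and Position Observer for Landmark Measurements with Unknown Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents an observer on $SE(n)$, $n\ge2$, that uses velocity readings and landmark measurements whose delay is unknown and time-varying. Only an upper bound on the delay is given. For exact readings, continuous delays that preserve the order of the measurements, and velocity bounded away from zero, the maximum tolerable delay is determined exactly. Below it the observer converges globally, at any prescribed exponential rate after a finite initial interval. At or above it no estimator converges. This maximum is infinite unless the path repeats itself up to a nontrivial rigid displacement. For bounded velocity and turning, an excitation condition is shown to be sufficient for robustness to noise, and necessary when the path is bounded and has no rests. Two realizations are given. The first uses sufficiently frequent frames taken at unknown instants, under stronger regularity and excitation assumptions. The second tolerates completely arbitrary bounded delays, for generic smooth velocities and exact readings. For the wheeled robot of Senejohnny and Namvar, the maximum tolerable unknown delay is exactly 50 seconds.

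## I. Introduction

We consider the estimation of the attitude and position of a rigid body from its velocities and from the body-frame coordinates of known landmarks. Landmark coordinates usually come from a camera and reach the estimator after image processing and transmission. The resulting delay changes with the scene and with the processor load. Without synchronized time stamps it is also unknown.

Senejohnny and Namvar [1] designed a globally exponentially convergent predictive observer for this problem. Their theorem requires planar motion, a known constant delay below an explicit bound, and a gain in a bounded interval. They suggested state-dependent delay as a subject for further work. When the delay is known, its size is no longer an obstacle. See the observer–predictor cascade of Khosravian et al. [2] on Lie groups and the observer of Bobtsov et al. [3] for linear time-varying systems. Bahrami and Namvar [4] treat delayed attitude measurements together with gyro bias.

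Less is known when the delay is unknown. For a class of nonlinear systems, [5] obtains practical stability under unknown time-varying delay. The observer of [6] converges exponentially, but only locally in the delay estimate. In navigation the delay is commonly taken to be constant and is added to the state of a Kalman filter [7]. Structural defects of this approach are described in [8], and recent alternatives are an equivariant filter [9] and a sliding window filter [10]. Local identifiability of a constant delay is studied in [11], [12], and [11] shows that motions generated by a constant Lie algebra element are uninformative. We know of no earlier global convergence theorem for pose estimation under unknown time-varying delay.

The contribution of this paper is such a theorem, together with its converse. A continuous order-preserving delay changes the speed at which the recorded path is traversed, but not its length. Measured along the path, the unknown delay function therefore reduces to a single unknown number. This yields the exact delay margin for noise-free readings (Theorem 1). A quantitative form of the argument characterizes robustness to noise, under regularity and boundedness assumptions on the motion (Theorem 2). Theorems 3 and 4 treat sampled measurements and, for generic motions, arbitrary bounded delays. Unlike [4], [9], [10], we do not estimate sensor biases.

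Several ingredients are borrowed. Describing a curve by invariants as functions of arc length is classical, and [13] gives a recent treatment for rigid bodies. Curve matching has been used to calibrate constant time offsets [14], [15]. Our cost is a Fréchet distance [16], restricted to a band as in dynamic time warping [17] and minimized over a moving horizon [18]. The first step of Lemma 3 is an analogue on $SE(n)$ of the length inequalities of Cohen-Steiner and Edelsbrunner [19] and Fasy [20]. The dimension count in Theorem 4 follows the theory of generic observability [21].

Section II states the problem. Section III defines the observer, and Section IV gives the main results. Section V describes two realizations, Section VI treats a wheeled robot, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Statement and Preliminaries

With the conventions of [1], the attitude $\mathcal R\in SO(n)$ and the position $\mathcal P\in\mathbb R^n$ satisfy

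$$
\dot X=\xi X,\qquad X=\begin{bmatrix}\mathcal R&\mathcal P\\0&1\end{bmatrix},\qquad \xi=\begin{bmatrix}-S(\omega)&v\\0&0\end{bmatrix},\tag{1}
$$

where $S(\omega)$ is skew-symmetric. The velocity $\xi$ is measurable and locally bounded on $\mathbb R$. A *trajectory* is a solution of (1) in $SE(n)$, and $\Phi(t,t')$ is the transition matrix.

We use the Frobenius inner product and norm. If $H$ has zero last row and $G\in SE(n)$ has position $\mathcal P_G$, then

$$
\|GH\|=\|H\|,\qquad \langle H,\xi H\rangle=0,\qquad \|HG^{\pm1}\|\le(1+\|\mathcal P_G\|)\|H\|.\tag{2}
$$

In particular, the distance between two trajectories is constant in time.

### A. Measurements

The landmark at $p_i$ is seen at $q_i=\mathcal Rp_i-\mathcal P$. We assume that the $p_i$ span an affine subspace of dimension at least $n-1$. The nonzero singular values of a difference of two rotations occur in equal pairs, so the norm of that difference is controlled by its restriction to any hyperplane. Hence a least-squares fit over $SE(n)$ recovers the pose, with an error at most proportional to the landmark noise. We may therefore take the readings to be

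$$
Y(t)=X(\phi(t))+w(t)\in SE(n),\qquad \phi(t)=t-D(t),\qquad \hat\xi(t)=\xi(t)+\zeta(t)\in\mathfrak{se}(n).
$$

The noises $w,\zeta$ are Borel measurable and locally bounded. The readings are *exact* if $w=0$ and $\zeta=0$. The delay $D(t)$ is unknown, and a bound $\bar D>0$ is given.

**Definition 1.** The delay is *admissible* if $\phi$ is continuous and nondecreasing and $t-\bar D\le\phi(t)\le t$. The set of such $\phi$ is denoted by $\mathcal A$.

For differentiable $D$, monotonicity means $\dot D\le1$. The delay may depend on the state in any way consistent with Definition 1.

### B. Preliminaries

Define the odometer $\ell(t)=\int_0^t\|\xi\|$. Except in Theorem 4, we assume that $\ell(t)\to\pm\infty$ as $t\to\pm\infty$. Every trajectory can be written as $X=\Gamma\circ\ell$, where $\Gamma$ is locally Lipschitz and

$$
\frac{d\Gamma}{ds}=\kappa(s)\Gamma,\qquad \kappa(\ell(t))=\frac{\xi(t)}{\|\xi(t)\|}.
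$$

This defines $\kappa$ almost everywhere, and we fix a Borel version with $\|\kappa\|\equiv1$. We call $\kappa$ the *shape* of the motion. Let $\Psi(s,s')=\Gamma(s)\Gamma(s')^{-1}$, which depends only on $\xi$. By (2), $\|\Psi(s,s')-I\|\le|s-s'|$. Put

$$
\lambda(t)=\ell(t)-\ell(t-\bar D),\qquad \Lambda(\bar D)=\inf_{t\ge0}\lambda(t).
$$

Thus $\Lambda(\bar D)$ is the least distance covered in $\bar D$ seconds.

**Definition 2.** A number $\tau>0$ is a *period* if $\kappa(s)=\kappa(s-\tau)$ for almost all $s\ge0$. A period is *open* if $\Psi(0,-\tau)\ne I$, that is, if the path does not close up after one period. The infimum of the open periods is denoted by $\tau^*$, with $\tau^*=\infty$ if there are none.

**Lemma 1.** For each $\tau_0\ge0$ there is $L>0$ with the following property: if $0<\tau\le\tau_0$ and $\kappa(s)=\kappa(s-\tau)$ almost everywhere on $[0,L]$, then $\tau$ is a period. Moreover, if $0<\tau^*<\infty$, then $\tau^*$ is an open period.

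The next assumption and definition are used for noisy or sampled readings.

**Assumption 1.** $\|\xi\|\le\bar u$, and the total variation of $\kappa$ on $[\ell(t),\ell(t+1)]$ is bounded uniformly in $t$.

This allows stops, corners and reversals.

**Definition 3.** For $t\ge T>0$, let $\Lambda_T(t)=\min_{[t-T,t]}\lambda$ and

$$
\Delta_T(t,\tau)=\max_{\ell(t-T)\le s\le\ell(t)}\big\|\Psi(s,\ell(t))-\Psi(s-\tau,\ell(t)-\tau)\big\|.
$$

The motion satisfies (E1), respectively (E2), if there are $T,c>0$ such that, for all $t\ge T$ and $0\le\tau\le\Lambda_T(t)$,

$$
\text{(E1)}\quad\Delta_T(t,\tau)\ge c\,\|\Psi(\ell(t),\ell(t)-\tau)-I\|,\qquad\qquad \text{(E2)}\quad\Delta_T(t,\tau)\ge c\,\tau .
$$

The quantity $\Delta_T$ compares the last $T$ seconds of the path with the arc of equal length that ends a distance $\tau$ earlier. Both conditions involve only the velocity, and (E2) implies (E1).

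## III. Predictor Observer

Fix a starting time $t_0\ge0$, a gain $\varepsilon>0$ and a horizon $M\in(0,\infty]$. Let $W(t)=[\max\{t_0,t-M\},t]$, and let $\hat\Phi$ be the transition matrix of $\hat\xi$. For each trial value $x\in[0,\bar D]$ of the current delay, define a prediction and its cost:

$$
Z(x,t)=\hat\Phi(t,t-x)Y(t),\qquad
J(x,t)=\inf_{\psi\in\mathcal A}\ \sup_{r\in W(t)}\big\|Y(r)-\hat\Phi(\psi(r),t-x)Y(t)\big\|.\tag{3}
$$

Let $\mathcal K(t)$ be the convex hull of the predictions $Z(x,t)$ for which $x$ minimizes $J(\cdot,t)$. With $\Pi_{\mathcal K}$ the nearest-point projection, the observer is

$$
\dot{\hat X}=\hat\xi\hat X+\varepsilon\big(\Pi_{\mathcal K(t)}\hat X-\hat X\big).\tag{4}
$$

If $M<\infty$, the correction term is switched on at time $t_0+M$. As in [1], the estimate evolves in the ambient space: $\hat X(t_0)$ is any matrix with last row $(0,\dots,0,1)$. Projecting $\hat X$ onto $SE(n)$ at most doubles the error $\tilde X=X-\hat X$.

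**Remark 1.** The cost is continuous in $x$. It is measurable in $t$, because the infimum may be restricted to a countable dense subset of $\mathcal A$. By the measurable maximum theorem [22, Theorem 18.19], $\mathcal K(t)$ is compact and measurable in $t$. Since projections onto convex sets are 1-Lipschitz, (4) has a unique global solution.

**Lemma 2.** Let $\gamma(t)=\max_{Z\in\mathcal K(t)}\|Z-X(t)\|$. For almost all $t$,

$$
\tfrac{d}{dt}\|\tilde X\|\le-\varepsilon\|\tilde X\|+\varepsilon\gamma+\|\zeta X\|,\tag{5}
$$

where $\varepsilon$ is read as $0$ while the correction is off. If $\zeta=0$ and $X(t)\in\mathcal K(t)$ for all $t$, then $\|\tilde X\|$ is nonincreasing.

*Proof.* We have $\dot{\tilde X}=\hat\xi\tilde X-\zeta X-\varepsilon(\Pi_{\mathcal K}\hat X-\hat X)$ and $\langle\tilde X,\hat\xi\tilde X\rangle=0$. Writing $\Pi_{\mathcal K}\hat X-\hat X=\tilde X+(\Pi_{\mathcal K}\hat X-X)$ gives (5). If $X\in\mathcal K$, convexity gives $\langle\tilde X,\Pi_{\mathcal K}\hat X-\hat X\rangle\ge0$. ∎

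**Remark 2.** If $D(t)\in[D_0,D_0+\bar D]$ with $D_0$ known, apply the observer to $X(\cdot-D_0)$ and multiply its estimate by $\Phi(t,t-D_0)$. By (2) this preserves the error, so only the width of the delay interval matters. For width zero and exact readings, $\mathcal K(t)$ is the true pose for every motion. This gives the exponential convergence sought in [1] for every known delay, dimension and gain. That special case is essentially the cascade of [2].

## IV. Observer Synthesis

The following theorem is the main result. We write $(a)_+=\max\{a,0\}$.

**Theorem 1.** Let the readings be exact, and take $t_0=0$ and $M=\infty$.

**(a)** If $\Lambda(\bar D)<\tau^*$, there is a time $t^*$, depending only on $\xi$ and $\bar D$, such that

$$
\|\tilde X(t)\|\le e^{-\varepsilon(t-t^*)_+}\|\tilde X(0)\|,\qquad t\ge0,
$$

for every admissible delay, every $\varepsilon>0$ and all initial conditions.

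**(b)** Suppose that $\Lambda(\bar D)\ge\tau^*$, $\Lambda(\bar D)>0$ and $\ell$ is strictly increasing. Then there are two distinct trajectories and two admissible delays that give the same readings for all $t\ge0$. No estimator converges for both.

**(c)** If $\xi$ is continuous and nowhere zero, then (a) remains true when monotonicity is dropped from Definition 1, both for the true delay and in (3).

*Proof.* See Appendix B.

The function $\Lambda$ is nondecreasing, and it is upper semicontinuous as an infimum of continuous functions. It is therefore right-continuous. Hence, if $\|\xi\|$ is bounded away from zero, a convergent estimator exists if and only if

$$
\bar D<D_{\max}:=\inf\{D>0:\ \Lambda(D)\ge\tau^*\}.\tag{6}
$$

In particular, $D_{\max}=\infty$ unless the path has an open period. At the other extreme, a constant velocity gives $D_{\max}=0$, which is the counterpart of the degeneracy found in [11].

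**Remark 3.** The proof shows that, for $t\ge t^*$, every minimizer $x$ satisfies $X(t-x)=X(t-D(t))$. The delay is thus recovered exactly, unless the body takes the same pose twice in $[t-\bar D,t]$. Also, the estimate $\Phi(t-x,t)\hat X(t)$ of a past pose has the same error as $\hat X(t)$. A distributed error norm of the kind used in [1] therefore decays at the same rate.

Theorem 1(a) requires no smoothness of the motion and no persistent excitation. Noise changes this, and the next theorem identifies the excitation that is then needed.

**Theorem 2.** Let Assumption 1 hold.

**(a)** Suppose that (E1) holds and $T+\bar D\le M<\infty$. There is a constant $K$ such that, for all $t\ge t_0\ge0$, all $\varepsilon>0$, and all admissible delays, noises and initial conditions,

$$
\|\tilde X(t)\|\le e^{-\varepsilon(t-t_0-M)_+}\|\tilde X(t_0)\|+K(1+\varepsilon^{-1})\rho^3\nu .\tag{7}
$$

Here $\rho=\max_{[t_0,t]}(1+\|\mathcal P\|)$ and $\nu=\sup_{[t_0,t]}\|w\|+\sup_{[t_0-\bar D,t]}\|\zeta\|$.

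**(b)** Conversely, let $\ell$ be strictly increasing and let the trajectories be bounded on $[0,\infty)$. Suppose that for each $t_0\ge0$ some estimator computes $\hat X(t)$ from $\xi$, $\hat X(t_0)$ and $Y|_{[t_0,t]}$. Suppose also that for each $\rho$ there are $K,\mu>0$, independent of $t_0$, such that

$$
\|\tilde X(t)\|\le Ke^{-\mu(t-t_0)}\|\tilde X(t_0)\|+K\sup_{[t_0,t]}\|w\|\tag{8}
$$

for all admissible delays, all $w$, all initial estimates, and all trajectories with $1+\|\mathcal P\|\le\rho$ on $[0,\infty)$. Then (E1) holds.

*Proof.* See Appendix C.

Under the hypotheses on the motion in (b), the observer (4) with a long enough horizon is therefore uniformly robust whenever any estimator is.

The excitation conditions can be checked without computing $\Psi$. A *limit motion* is a locally uniform limit of $\xi(t_j+\cdot)$ with $t_j\to\infty$. It has its own $\ell$, $\kappa$ and $\lambda$.

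**Proposition 1.** Let $\xi$ be Lipschitz with $0<\underline u\le\|\xi\|\le\bar u$. Suppose that no limit motion admits a $\tau$ with $0<\tau\le\inf_{t\le0}\lambda(t)$ and $\kappa(s)=\kappa(s-\tau)$ for all $s\le0$. Then Assumption 1 and (E2) hold.

*Proof.* See Appendix D.

## V. Observer Implementation

The cost (3) involves an infimum over functions. This section gives two versions that use finitely many camera frames at a time.

### A. Frames taken at unknown instants

Let frames $Y_j=X(\phi_j)+w_j\in SE(n)$ arrive at times $t_0<t_1<\cdots$, with $t_j\to\infty$. The capture times $\phi_j$ are unknown and satisfy

$$
\phi_j\in I_j:=[t_j-\bar D,t_j],\qquad 0\le\phi_{j+1}-\phi_j\le\eta,\tag{9}
$$

for a known $\eta\le1$. Take $M=T+2\bar D+1$. The correction is switched on at the first arrival $t_k\ge t_0+M$.

For $t\in[t_k,t_{k+1})$, set $Z(x,t)=\hat\Phi(t,t_k-x)Y_k$, and let $t_i$ be the first arrival in $[t_k-M,t_k]$. Put $r_j(\sigma)=\|Y_j-\hat\Phi(\sigma,t_k-x)Y_k\|$ for $\sigma\in I_j$, and compute

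$$
V_i=r_i,\qquad V_j(\sigma)=\max\Big\{r_j(\sigma),\ \min_{\sigma'\in I_{j-1}\cap[\sigma-\eta,\sigma]}V_{j-1}(\sigma')\Big\},\qquad J(x,t)=\min_{I_k}V_k,\tag{10}
$$

with $\min\emptyset=\infty$. This dynamic program minimizes $\max_{i\le j\le k}r_j(\psi_j)$ over all sequences $\psi_j$ that satisfy (9). Equation (4) is unchanged.

**Theorem 3.** Let $\xi$ be Lipschitz with $0<\underline u\le\|\xi\|\le\bar u$, and let (E2) hold. There are $\eta_0>0$ and $K$ such that, for $\eta\le\eta_0$, the observer (4), (10) satisfies (7) with $2M$ in place of $M$. The supremum of $\|w\|$ is taken over the frames received.

*Proof.* See Appendix E.

With exact readings the error thus tends to zero, although no capture time is known and the delay may change from frame to frame.

### B. Arbitrary delays

Now let $D:[0,\infty)\to[0,\bar D]$ be any Borel function. This includes held, lost and reordered frames. Put $m=4$ if $n=2$ and $m=2$ if $n\ge3$. Choose $h>\bar D$, and replace the cost in (3) by

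$$
J(x,t)=\max_{1\le j<m}\ \min_{0\le z\le\bar D}\big\|Y(t-jh)-\hat\Phi(t-jh-z,t-x)Y(t)\big\|.\tag{11}
$$

Take $t_0=0$ and switch the correction on at time $(m-1)h$.

**Theorem 4.** There is a dense $G_\delta$ set of velocities in $C^\infty(\mathbb R,\mathfrak{se}(n))$, with the compact-open $C^\infty$ topology, for which the following holds. For exact readings, every $\bar D$, every $h>\bar D$, every Borel delay with values in $[0,\bar D]$ and every $\varepsilon>0$, the observer (4), (11) satisfies

$$
\|\tilde X(t)\|\le e^{-\varepsilon(t-(m-1)h)_+}\|\tilde X(0)\|.
$$

*Proof.* See Appendix F.

## VI. Example: Wheeled Mobile Robot

The robot of [1] has $v=[1\ \ 0]^\top$ and $\omega(t)=A\sin(0.04\pi t)$, with $A=2$ or $A=0.4$. The simulations in [1] tolerate known constant delays up to about 1.5 s and 8.7 s, respectively. For unknown time-varying delay, the margin can be calculated by hand.

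Since $v$ is constant, $\kappa$ and $\omega$ determine each other. The angular velocity attains its maximum once every 50 s, so the periods are the positive multiples of $\ell(50)$. The heading changes by $b(1-\cos0.04\pi t)$ over $[0,t]$, where $b=25A/\pi$. The displacement over one period therefore has length

$$
\Big|\int_0^{50}e^{\mathrm i b(1-\cos0.04\pi t)}\,dt\Big|=50\,|\mathcal J_0(b)|,
$$

where $\mathcal J_0$ is the Bessel function of order zero. The value $b\approx15.92$ lies strictly between its consecutive zeros $14.93$ and $18.07$. The value $b\approx3.18$ lies strictly between $2.40$ and $5.52$. Hence $\tau^*=\ell(50)$ in both cases, and (6) gives

$$
D_{\max}=50\ \text{s}.
$$

By Theorem 1(c), the observer converges for every continuous delay when $\bar D<50$ s. By Theorem 1(b), no estimator does so when $\bar D\ge50$ s. The limit motions are time shifts of the given motion, so Proposition 1, Theorem 2(a) and Theorem 3 apply for every $\bar D<50$ s. This robot drifts, so the factor $\rho$ in (7) grows with its distance from the origin.

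Now take $\omega(t)=\sin t+\sin\sqrt2\,t$ with the same $v$. This motion and all its limit motions have the form $\sin(t+\alpha_1)+\sin(\sqrt2\,t+\alpha_2)$. On any half-line such a function has supremum 2 and attains it at most once. A periodic shape would attain it infinitely often. Thus $D_{\max}=\infty$, and Proposition 1 applies for every $\bar D$.

## VII. Conclusions

We have shown that attitude and position can be estimated globally and exponentially without knowing the landmark delay. For exact readings, admissible delays and velocity bounded away from zero, the only obstruction is a path that repeats itself, up to a nontrivial rigid displacement, within the delay bound. Under the assumptions of Theorem 2, condition (E1) characterizes robustness to noise. The observer needs stored readings and a global minimization over the delay interval, and our results concern exact minimizers. Constant velocity bias is covered only as a disturbance in (7). Estimating it together with a time-varying delay is left open.

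## VIII. Appendix

### A. Proof of Lemma 1

Suppose first that $\kappa$ equals a constant $\kappa_0$ almost everywhere on $[0,\infty)$, and take any $L>\tau_0$. If $\tau$ satisfies the hypothesis, then $\kappa=\kappa_0$ almost everywhere on $[-\tau,\infty)$. So $\tau$ and all smaller positive numbers are periods. Small periods $\tau'$ are open, because $e^{\tau'\kappa_0}\neq I$. Hence $\tau^*\in\{0,\infty\}$ in this case.

Otherwise $\kappa$ is not almost everywhere constant on some $[0,L_0]$. We argue in the manner of Fine and Wilf [23]. Let $\mathcal T_L$ be the set of $\tau\in(0,\tau_0]$ with $\kappa(s)=\kappa(s-\tau)$ almost everywhere on $[0,L]$, and let $L\ge L_0+\tau_0$. If $\tau<\tau'$ belong to $\mathcal T_L$, then $\kappa(s+\tau'-\tau)=\kappa(s)$ almost everywhere on $[0,L_0]$.

If $\mathcal T_L$ were infinite, $\tau'-\tau$ could be made arbitrarily small. The distributional derivative of $\kappa$ would then vanish on $(0,L_0)$, a contradiction. So the sets $\mathcal T_L$ are finite. They decrease with $L$, and hence eventually equal their intersection, which is the set of periods in $(0,\tau_0]$. Since this set is finite for every $\tau_0$, a finite $\tau^*$ is attained. ∎

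### B. Proof of Theorem 1

**(a)** Choose $t_1\ge0$ with $\tau_0:=\lambda(t_1)<\tau^*$. Take $L$ from Lemma 1, and choose $t^*\ge t_1$ with $\ell(t^*-\bar D)>L$.

For every $t$ we have $J(D(t),t)=0$ and $Z(D(t),t)=X(t)$, so $X(t)\in\mathcal K(t)$. By Lemma 2 it suffices to prove that $\mathcal K(t)=\{X(t)\}$ for $t\ge t^*$.

Fix such a $t$ and a minimizer $x$. Write $X=\Gamma_1\circ\ell$, $\ \Phi(\cdot,t)Z(x,t)=\Gamma_2\circ\ell$ and $a_1=\ell\circ\phi$. Since $J(x,t)=0$, there are $\psi_j\in\mathcal A$ such that, with $b_j=\ell\circ\psi_j$, we have $\Gamma_2\circ b_j\to\Gamma_1\circ a_1$ uniformly on $[0,t]$. In particular the functions $\Gamma_2\circ b_j$ are equicontinuous.

The curve $\Gamma_2$ is constant on no interval. So, for each $\epsilon>0$, the diameter of $\Gamma_2([s,s+\epsilon])$ has a positive lower bound for $s$ in a compact set. By the intermediate value theorem, the $b_j$ are also equicontinuous. A subsequence converges uniformly to a continuous nondecreasing function $a_2$, and

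$$
\Gamma_1\circ a_1=\Gamma_2\circ a_2,\qquad \ell(r-\bar D)\le a_i(r)\le\ell(r)\quad(0\le r\le t,\ i=1,2).\tag{12}
$$

Take Stieltjes differentials in (12) and cancel the common invertible factor. This gives $\kappa(a_1)\,da_1=\kappa(a_2)\,da_2$. Taking total variations gives $da_1=da_2$, so $a_1-a_2$ is a constant $\tau$. Since (12) is symmetric in the two indices, we may assume $\tau\ge0$. Evaluating at $r=t_1$ gives $\tau\le\tau_0$.

The range of $a_1$ contains $[0,L]$, so $\Gamma_1(s)=\Gamma_2(s-\tau)$ on $[0,L]$. Differentiation gives $\kappa(s)=\kappa(s-\tau)$ almost everywhere on this interval. By Lemma 1, either $\tau=0$ or $\tau$ is a period, and in the latter case it is not open because $\tau<\tau^*$. In both cases $\Gamma_2(0)=\Gamma_2(-\tau)=\Gamma_1(0)$. Hence $\Gamma_1=\Gamma_2$ and $Z(x,t)=X(t)$.

**(b)** There is an open period $\tau\le\Lambda(\bar D)$. This follows from $\Lambda(\bar D)>0$ if $\tau^*=0$, and from Lemma 1 otherwise.

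Let $\Gamma_1\circ\ell$ be any trajectory, and put $\Gamma_2(s)=\Psi(s,-\tau)\Gamma_1(0)$. On $s\ge0$, the curves $\Gamma_1(s)$ and $\Gamma_2(s-\tau)$ solve the same equation from the same initial value, so they coincide. Since $\tau$ is open, $\Gamma_2(0)\ne\Gamma_1(0)$.

The functions $\phi_1(t)=t$ and $\phi_2(t)=\ell^{-1}(\ell(t)-\tau)$ are admissible on $[0,\infty)$, and they extend to $\mathbb R$ with constant delay. They give identical readings for two trajectories at a constant positive distance.

**(c)** The derivation of (12) did not use monotonicity, so (12) holds with continuous $a_1,a_2$. It remains to show that $a_1-a_2$ is constant.

The curves $\Gamma_i$ are now $C^1$ with nonvanishing derivative. So there is $\epsilon>0$ such that both are injective on every subinterval of $[\ell(-\bar D),\ell(t)]$ of length at most $2\epsilon$. Divide $[0,t]$ into at least two intervals on each of which the pair $(a_1,a_2)$ is nonconstant and each $a_i$ oscillates by at most $\epsilon$.

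On the union of two adjacent intervals, (12) gives $a_2=\chi(a_1)$ with $\chi$ continuous and injective, hence monotone. As in (a), $\Gamma_1=\Gamma_2\circ\chi$ implies $|d\chi|=ds$. So $(a_1,a_2)$ stays on a line of slope $\pm1$ on this union. Consecutive unions share an interval on which the pair is nonconstant, so all these lines coincide. The slope is $+1$ because $a_i(0)\le0<a_i(t)$ for $i=1,2$. The rest of (a) applies unchanged. ∎

### C. Proof of Theorem 2

In Lemma 3 and part (a), $C$ denotes constants that depend only on $n$, $\bar D$, $M$, $c$ and the bounds in Assumption 1.

**Lemma 3.** Let Assumption 1 and (E1) hold. Let $W=[t',t]\subset[0,\infty)$, with $T+\bar D\le t-t'\le M$. Let $X_1,X_2$ be trajectories with $X_1(t)=I$, let $\phi_1,\phi_2\in\mathcal A$, and put

$$
a_i=\ell\circ\phi_i,\qquad \delta=\sup_W\|X_1\circ\phi_1-X_2\circ\phi_2\|.
$$

Then $\|X_1-X_2\|\le C\delta$. If (E2) holds, then also $\sup_W|a_1-a_2|\le C\delta$.

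*Proof.* Write $X_i=\Gamma_i\circ\ell$. All arguments of $\Gamma_i$ below lie within distance $C$ of $\ell(t)$, so $\Gamma_1^{\pm1}$ is bounded and Lipschitz there. We have $|a_1-a_2|\le\bar u\bar D$ and

$$
\|X_1-X_2\|\le\delta+\|X_1(\phi_1(t))-X_1(\phi_2(t))\|\le\delta+C .
$$

This proves both claims when $\delta\ge1$. Assume $\delta<1$. Then $\Gamma_2^{\pm1}$ is bounded and Lipschitz as well. Only these bounds are used from now on, so the two indices play symmetric roles.

*Step 1: the offset $a_1-a_2$ is almost constant.* Let $Q=\Gamma_2(a_2)\Gamma_1(a_1)^{-1}$. This function is continuous and of bounded variation on $W$, and $\|Q-I\|\le C\delta$. From $dQ=\kappa(a_2)Q\,da_2-Q\kappa(a_1)\,da_1$ we obtain

$$
\kappa(a_2)\,da_2-\kappa(a_1)\,da_1=d(Q-I)-\kappa(a_2)(Q-I)\,da_2+(Q-I)\kappa(a_1)\,da_1 .
$$

Take the inner product with $\kappa(a_2)$ and integrate over any subinterval of $W$. Since $\|\kappa\|=1$ and $da_1\ge0$, the left side is at least $\int(da_2-da_1)$. Integrating the first term on the right by parts bounds the right side by

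$$
\sup_W\|Q-I\|\,\Big(2+\operatorname{Var}_W(\kappa\circ a_2)+\int_W da_1+\int_W da_2\Big)\le C\delta .
$$

Here we used Assumption 1 and the monotonicity of $a_2$. Exchanging the indices gives the opposite inequality. Hence $a_1-a_2$ oscillates by at most $C\delta$ on $W$.

*Step 2: use of the excitation.* By symmetry, assume $\tau_0:=a_1(t)-a_2(t)\ge0$. Put $t_1=t-\bar D$, so that $t_1\ge T$ and $[t_1-T,t_1]\subset W$. Since $a_1-a_2\le\lambda$ pointwise, Step 1 gives $\tau_0\le\Lambda_T(t_1)+C\delta$. Therefore $\tau=\min\{\tau_0,\Lambda_T(t_1)\}$ satisfies $|a_1-a_2-\tau|\le C\delta$ on $W$.

With $s_1=\ell(t_1)$, the range of $a_1$ on $W$ contains $[\ell(t_1-T),s_1]$. Hence

$$
\|\Gamma_1(s)-\Gamma_2(s-\tau)\|\le C\delta\qquad(\ell(t_1-T)\le s\le s_1).\tag{13}
$$

Now $\Psi(s,s_1)=\Gamma_1(s)\Gamma_1(s_1)^{-1}$ and $\Psi(s-\tau,s_1-\tau)=\Gamma_2(s-\tau)\Gamma_2(s_1-\tau)^{-1}$. So (13) implies $\Delta_T(t_1,\tau)\le C\delta$.

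Condition (E1) then gives $\|\Gamma_2(s_1)-\Gamma_2(s_1-\tau)\|\le C\delta$. Together with (13) at $s=s_1$, this yields $\|X_1-X_2\|\le C\delta$. Under (E2) we also get $\tau\le C\delta$, and hence the second claim. ∎

**Proof of (a).** Let $t\ge t_0+M$. Since $\|\mathcal P\|$ changes at rate at most $\bar u$, we have $1+\|\mathcal P\|\le C\rho$ on $[t-M-\bar D,t]$. For any trajectory $X_2$, variation of constants and (2) give

$$
\|\hat\Phi(r,r')X_2(r')-X_2(r)\|\le\Big|\int_{r'}^{r}\|\zeta X_2\|\Big|.\tag{14}
$$

Taking $\psi=\phi$ in (3) and $X_2=X$ in (14) shows that $J(D(t),t)\le C\rho\nu$. So every minimizer $x$ has $J(x,t)\le C\rho\nu$. By (14) again, its prediction $Z=Z(x,t)$ satisfies

$$
\|Z-X(t)\|\le\|Y(t)-X(t-x)\|+C\rho\nu\le C\rho(1+\nu).
$$

If $\nu\ge1$, this is at most $C\rho^3\nu$.

If $\nu<1$, let $X_2=\Phi(\cdot,t)Z$. Its position is bounded by $C\rho$ on $[t-M-\bar D,t]$. By (14) and the bound on $J(x,t)$,

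$$
\inf_{\psi\in\mathcal A}\ \sup_{W(t)}\|X\circ\phi-X_2\circ\psi\|\le C\rho\nu .
$$

Multiply both trajectories on the right by $X(t)^{-1}$, apply Lemma 3, and multiply back by $X(t)$. By (2), each multiplication costs a factor of at most $\rho$. So again $\|Z-X(t)\|\le C\rho^3\nu$.

By convexity, $\gamma(t)\le C\rho^3\nu$. On $[t_0,t_0+M]$, inequality (5) shows that the error grows by at most $M\rho\nu$. Integrating (5) from $t_0+M$ onward gives (7).

**Proof of (b).** Fix a trajectory $X_1=\Gamma_1\circ\ell$ with $1+\|\mathcal P_1\|\le\rho_1$ on $[0,\infty)$. Take $K,\mu$ for $\rho=\rho_1(1+\bar u\bar D)$, and choose $T>0$ with $Ke^{-\mu T}\le\frac12$.

Let $t\ge T$, $\ 0\le\tau\le\Lambda_T(t)$, $\ t_0=t-T$ and $s_1=\ell(t)$. Define $X_2=\Gamma_2\circ\ell$ by $\Gamma_2(s_1-\tau)=\Gamma_1(s_1)$. The constant distance between the two trajectories is

$$
\beta=\|(\Psi(s_1,s_1-\tau)-I)X_1(t)\|\le\rho_1\bar u\bar D,
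$$

so (8) applies to both.

Run the estimator with $\hat X(t_0)=X_1(t_0)$ and $Y=X_1$. These are exact undelayed readings of $X_1$, so (8) gives $\hat X(t)=X_1(t)$.

The same readings arise from $X_2$ with $\phi(r)=\ell^{-1}(\ell(r)-\tau)$, which is admissible on $[t_0,t]$, and with the noise

$$
w(r)=\big[\Psi(\ell(r),s_1)-\Psi(\ell(r)-\tau,s_1-\tau)\big]X_1(t).
$$

Applying (8) to $X_2$ gives $\beta\le\beta/2+K\rho_1\Delta_T(t,\tau)$. Since $\|\Psi(s_1,s_1-\tau)-I\|\le\rho_1\beta$, condition (E1) holds with $c=1/(2K\rho_1^2)$. ∎

### D. Proof of Proposition 1

The shape $\kappa$ is Lipschitz, so Assumption 1 holds. Suppose that (E2) fails. For each integer $j\ge1$ there are then $t_j\ge j$ and $0<\tau_j\le\Lambda_j(t_j)$ with $\Delta_j(t_j,\tau_j)<\tau_j/j$.

Along a subsequence, $\xi(t_j+\cdot)$ converges to a limit motion and $\tau_j\to\tau$. The shifted shapes converge locally uniformly, and the shifted matrices $\Psi$ converge locally in $C^1$. From here on, $\kappa,\Psi,\lambda$ refer to the limit motion. We have $\tau\le\inf_{t\le0}\lambda(t)$.

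If $\tau>0$, then $\Psi(s,0)=\Psi(s-\tau,-\tau)$ for $s\le0$. Differentiating gives $\kappa(s)=\kappa(s-\tau)$ for $s\le0$, contrary to the hypothesis.

If $\tau=0$, divide by $\tau_j$ before passing to the limit. This gives $\kappa(s)\Psi(s,0)=\Psi(s,0)\kappa(0)$ for $s\le0$. Thus $\partial_s\Psi(s,0)=\Psi(s,0)\kappa(0)$, so $\Psi(s,0)=e^{s\kappa(0)}$ and $\kappa$ is constant on $s\le0$. Every shift in $(0,\underline u\bar D]$ then contradicts the hypothesis. ∎

### E. Proof of Theorem 3

Assumption 1 holds because $\kappa$ is Lipschitz. Here $C$ may also depend on $\underline u$ and on the Lipschitz constant of $\xi$, but not on $\eta$.

By (9), consecutive arrivals are at most $\bar D+1$ apart. So the correction is on by time $t_0+2M$, and $W=[t_i,t_k]$ has length between $T+\bar D$ and $M$. We first show that Lemma 3 holds when the mismatch is measured only at the frames.

Let $X_1,X_2$ be trajectories with $X_1(t_k)=I$. Take two sequences of capture times that satisfy (9). Their piecewise linear interpolants $\phi_1,\phi_2$ are admissible on $W$. Put

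$$
f=X_1\circ\phi_1-X_2\circ\phi_2,\quad \delta_0=\max_{i\le j\le k}\|f(t_j)\|,\quad \theta=\max_W|\phi_1-\phi_2|,\quad \beta=\|X_1-X_2\|.
$$

Lemma 3 and $\|\xi\|\ge\underline u$ give $\theta+\beta\le C\sup_W\|f\|$.

Parametrize $[t_j,t_{j+1}]$ affinely by $\sigma\in[0,1]$. The slopes $\alpha_1=d\phi_1/d\sigma$ and $\alpha_2=d\phi_2/d\sigma$ lie in $[0,\eta]$, and $|\alpha_1-\alpha_2|\le2\theta$. Moreover,

$$
\frac{df}{d\sigma}=(\alpha_1-\alpha_2)\dot X_1(\phi_1)+\alpha_2\big[\dot X_1(\phi_1)-\dot X_1(\phi_2)\big]+\alpha_2\,\xi(\phi_2)(X_1-X_2)(\phi_2).
$$

Since $\dot X_1$ is Lipschitz, the first term oscillates by at most $C\eta\theta$. The other two have norm at most $C\eta(\theta+\beta)$. A function differs from its chord on $[0,1]$ by at most the oscillation of its derivative. Hence

$$
\sup_W\|f\|\le\delta_0+C\eta(\theta+\beta).
$$

For $\eta$ below a fixed $\eta_0>0$, the last term can be absorbed, and we obtain $\beta\le C\delta_0$.

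The proof of Theorem 2(a) now applies at each arrival time, with this estimate in place of Lemma 3. By (14), prediction from $t_k$ to $t<t_{k+1}$ adds at most $C\rho\nu$. Thus $\gamma\le C\rho^3\nu$ whenever the correction is on, and (5) completes the proof. ∎

### F. Proof of Theorem 4

We use the multijet transversality theorem [24, Chapter II, Theorem 4.13] for jets of order zero, in the following form. Let $\mathcal N$ be a manifold, and let $\mathcal S$ be a submanifold of $\mathcal N^q$ of codimension greater than $q$. Then, for a Whitney-dense set of smooth curves $X:\mathbb R\to\mathcal N$, no tuple of $q$ distinct times $r_1,\dots,r_q$ has $(X(r_1),\dots,X(r_q))\in\mathcal S$.

Take $\mathcal N=SE(n)$, $q=2m$ and

$$
\mathcal S=\{(A_1,B_1,\dots,A_m,B_m):\ B_1^{-1}A_1=\dots=B_m^{-1}A_m\}.
$$

This set is the preimage of the diagonal of $SE(n)^m$ under a submersion. It is therefore a closed submanifold of codimension $(m-1)\dim SE(n)$. The codimension is $9>8$ for $n=2$, and at least $6>4$ for $n\ge3$.

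Avoiding $\mathcal S$ is unaffected by right multiplication of $X$ by a constant, so it is a property of $\xi=\dot XX^{-1}$. The map $X\mapsto\xi$ is continuous and onto, so the velocities with this property are dense. They form a $G_\delta$ set, because the set of tuples of distinct times is $\sigma$-compact and avoiding $\mathcal S$ on a compact set of tuples is an open condition.

Let $\xi$ be such a velocity, and let $t\ge(m-1)h$. We have $J(D(t),t)=0$, so every minimizer $x$ has zero cost. Its trajectory $X_2=\Phi(\cdot,t)Z(x,t)$ equals $XG$ for a constant $G\in SE(n)$. For $j=0,\dots,m-1$, there are times $\phi_j,\psi_j\in[t-jh-\bar D,t-jh]$ with $X_2(\psi_j)=X(\phi_j)$, that is,

$$
G=X(\psi_j)^{-1}X(\phi_j).
$$

If $G\ne I$, then $\phi_j\ne\psi_j$ for each $j$. The $m$ intervals are disjoint because $h>\bar D$, so all $2m$ times are distinct. This contradicts the choice of $\xi$. Hence $\mathcal K(t)=\{X(t)\}$, and (5) gives the result. ∎

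## References

[1] D. Senejohnny and M. Namvar, "A predictor-based attitude and position estimation for rigid bodies moving in planar space by using delayed landmark measurements," *Robotica*, published online 2016; arXiv:1604.08927.

[2] A. Khosravian, J. Trumpf, R. Mahony and T. Hamel, "State estimation for invariant systems on Lie groups with delayed output measurements," *Automatica*, vol. 68, 2016.

[3] A. Bobtsov, N. Nikolaev, R. Ortega and D. Efimov, "State observation of LTV systems with delayed measurements: A parameter estimation-based approach," arXiv:2008.08913.

[4] S. Bahrami and M. Namvar, "Global attitude estimation using single delayed vector measurement and biased gyro," *Automatica*, vol. 75, 2017.

[5] M. Ghanes, J. De Leon and J.-P. Barbot, "Observer design for nonlinear systems under unknown time-varying delays," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] F. Cacace, F. Conte, A. Germani and G. Palombo, "Joint state estimation and delay identification for nonlinear systems with delayed measurements," *IEEE Trans. Autom. Control*, vol. 62, 2017.

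[7] M. Li and A. I. Mourikis, "Online temporal calibration for camera–IMU systems: Theory and algorithms," *Int. J. Robot. Res.*, vol. 33, 2014.

[8] J. Kelly, C. Grebe and M. Giamou, "A question of time: Revisiting the use of recursive filtering for temporal calibration of multisensor systems," arXiv:2106.00391.

[9] G. Delama, M. Scheiber, Y. Ge, T. Hamel, S. Weiss and R. Mahony, "Galilean state estimation for inertial navigation systems with unknown time delay," *Robotics: Science and Systems*, 2026; arXiv:2605.13266.

[10] J. Kelly, "A sliding window filter on the Galilean group for consistent aided inertial navigation with unknown measurement delays," arXiv:2608.29514.

[11] J. Kelly, P. T. Kyaw and M. Giamou, "Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays," arXiv:2607.03699.

[12] J. Kelly, "On the identifiability of aided inertial navigation under measurement delays: A geometric approach," arXiv:2606.29123.

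[13] A. Verduyn, E. Aertbeliën, G. Maes, J. De Schutter and M. Vochten, "BILTS: A bi-invariant similarity measure for robust object trajectory recognition under reference frame variations," arXiv:2405.04392.

[14] J. Kelly, N. Roy and G. S. Sukhatme, "Determining the time delay between inertial and visual sensor measurements," *IEEE Trans. Robot.*, vol. 30, 2014.

[15] E. Daum, D. De Martini, C. Dune and F. Pomerleau, "Comparing trajectories from positions alone: Curvature-based time alignment and drift error metric," arXiv:2609.14936.

[16] H. Alt and M. Godau, "Computing the Fréchet distance between two polygonal curves," *Int. J. Comput. Geom. Appl.*, vol. 5, 1995.

[17] H. Sakoe and S. Chiba, "Dynamic programming algorithm optimization for spoken word recognition," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 26, 1978.

[18] C. V. Rao, J. B. Rawlings and D. Q. Mayne, "Constrained state estimation for nonlinear discrete-time systems: Stability and moving horizon approximations," *IEEE Trans. Autom. Control*, vol. 48, 2003.

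[19] D. Cohen-Steiner and H. Edelsbrunner, "Inequalities for the curvature of curves and surfaces," *Found. Comput. Math.*, vol. 7, 2007.

[20] B. T. Fasy, "The difference in length of curves in $\mathbb R^n$," *Acta Sci. Math. (Szeged)*, vol. 77, 2011.

[21] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[22] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[23] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[24] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
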